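\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BL}{\operatorname{BL}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Arithmetic and geometric means for reductive groups]{Exact bounds on the difference between the arithmetic and geometric means for reductive group actions}
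\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a real reductive group of linear maps of a Euclidean space. For a vector $v$, let $D_v:=\|v\|^2-\inf_{g\in G}\|gv\|^2$, and let $V_v$ be the squared distance from $v$ to the set of minimal vectors, on which $D$ vanishes. If $v\ne0$ has a closed orbit, then it is shown that $D_v=\E X-\exp\E\ln X$ and $V_v=\Var\sqrt X$ for a random variable $X$ confined to an explicit interval. So, Pinelis's exact bounds on the difference between the arithmetic and geometric means extend to such vectors.

For a nondegenerate action and every $v$, one has $V_v\le D_v\le V_v/\al$, where $\al$ is a number determined by the weights of $G$. Moreover, the map sending $v$ to the minimal vectors in its orbit closure is H\"older on the unit ball, with exponent $\al$ and constant $7$. The factor $1/\al$ and the exponent $\al$ are best possible for the direct sum of sufficiently many copies of the action. Applications include the exact H\"older exponent of Gurvits's operator capacity and explicit continuity and stability bounds for the Brascamp--Lieb constant.
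\end{abstract}

\maketitle

\section{Summary and discussion}

Let $\HH$ be a finite-dimensional Euclidean space; complex Hilbert spaces will be regarded as real ones. Let $G$ be a closed subgroup of $GL(\HH)$ which is \emph{real reductive}. This means that $G=K\exp\fp$, where $K$ is the group of orthogonal elements of $G$ and $\fp$ is the space of symmetric elements of the Lie algebra of $G$. For $v\in\HH$, put
\begin{gather*}
\cp v:=\inf_{g\in G}\|gv\|,\qquad \M:=\{u\in\HH\colon\|u\|=\cp u\},\\
D_v:=\|v\|^2-(\cp v)^2,\qquad V_v:=\dist(v,\M)^2 .
\end{gather*}
The number $\cp v$ is the \emph{capacity} of $v$, and the elements of $\M$ are the \emph{minimal vectors}. Since $t\mapsto\|e^{tH}u\|^2$ is convex for $H\in\fp$,
\begin{equation}\label{eq:M}
u\in\M\iff\langle Hu,u\rangle=0\text{ for all }H\in\fp .
\end{equation}

Let $\pi(v)$ denote the set of vectors of least norm in the closure of the orbit $Gv$, so that $\pi(v)\subseteq\M$. By the Kempf--Ness theory \cite{KN,RS,BLa}, $\pi(v)$ is a single $K$-orbit, and $Gv$ is closed if and only if it meets $\M$. Thus, $\pi(v)$ is a canonical form of $v$. The symbols $\vee$ and $\wedge$ stand for the maximum and minimum.

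The simplest example is the following. Let a random variable (r.v.) $X$ take positive values $x_1,\dots,x_n$ with positive probabilities $p_1,\dots,p_n$. Give $\R^n$ the inner product $\sum p_iu_iv_i$, and let $G$ consist of the matrices $\operatorname{diag}(e^{h_1},\dots,e^{h_n})$ with $\sum p_ih_i=0$. The minimal vectors are those with $|u_1|=\dots=|u_n|$. For $v=(\sqrt{x_1},\dots,\sqrt{x_n})$ one has
\begin{equation}\label{eq:dict}
\|v\|^2=\E X,\qquad(\cp v)^2=\exp\E\ln X,\qquad V_v=\Var\sqrt X .
\end{equation}
So, here $D_v$ is the difference between the arithmetic and geometric means of $X$.

Pinelis \cite[Theorem~1 and Remark~1]{P} proved that, for any r.v.\ $X$ with $0\le a\le\sqrt X\le b$,
\begin{equation}\label{eq:P}
(2V)\wedge\frac{FV}{F-V}\le\E X-\exp\E\ln X\le(2V)\vee E .
\end{equation}
Here $V:=\Var\sqrt X$, $E:=\E(\sqrt X-a)^2$, $F:=\E(b-\sqrt X)^2$, and the ratio is read as $0$ if $F=V$. He also showed that both bounds are exact, already for two-valued r.v.'s.

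For other groups, $D_v$ is the deficit in other classical inequalities. Examples are Schur's inequality for eigenvalues, H\"older's inequality for products of matrices, and the lower bound on the Brascamp--Lieb constant. In each case $\M$ is the set of equality cases, which is in general neither convex nor smooth. Nonetheless, the scalar example turns out to be universal.

To state this, introduce the function
\[
\varphi(y):=\frac{y^2-1-2\ln y}{(y-1)^2}=1+2\int_0^1\frac{r\,dr}{1+r(y-1)}\qquad(y>0).
\]
It decreases from $\infty$ to $1$, with $\varphi(1)=2$ and $\varphi(1/\kappa)\sim2\ln\kappa$ as $\kappa\to\infty$.

\begin{theorem}\label{th:1}
Let $v=gw$, where $g\in G$ and $w\in\M\setminus\{0\}$. Put $a:=\|w\|/\|g^{-1}\|$ and $b:=\|w\|\,\|g\|$.

\emph{(I)} There is a r.v.\ $X$ with $a\le\sqrt X\le b$ for which all three equalities \eqref{eq:dict} hold. Consequently,
\begin{equation}\label{eq:1}
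(2V_v)\wedge\frac{F_vV_v}{F_v-V_v}\le D_v\le(2V_v)\vee E_v,
\end{equation}
where $E_v:=V_v+(\mu-a)^2$, $F_v:=V_v+(b-\mu)^2$, and $\mu:=(\|v\|^2-V_v)^{1/2}$.

\emph{(II)} One also has
\begin{equation}\label{eq:2}
\varphi(\|g\|)\,V_v\le D_v\le\varphi(1/\|g^{-1}\|)\,V_v .
\end{equation}
Each of the four bounds in \eqref{eq:1} and \eqref{eq:2} is exact over the class of all real reductive groups.
\end{theorem}

These bounds involve neither the dimension nor the group, and \eqref{eq:2} depends on $g$ at most logarithmically. Note that $V_v$ is the squared distance to the set of \emph{all} minimal vectors, and the nearest one need not lie in the orbit of $v$.

For bounds that hold for all $v$, one more parameter is needed. Fix a maximal commutative subspace $\fa$ of $\fp$. It is standard that $G=K(\exp\fa)K$; see e.g.\ \cite{Kn}. Choose an orthonormal basis $e_1,\dots,e_N$ of $\HH$ such that $He_i=\omega_i(H)e_i$ for all $H\in\fa$. The linear forms $\omega_i$ are the \emph{weights}. Consider the polytope
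\[
\PP:=\Big\{p\in[0,1]^N\colon\sum_ip_i=1,\ \sum_ip_i\omega_i=0\Big\}
\]
of zero-mean distributions on the weights, and let
\[
\al:=\text{the least nonzero coordinate of any vertex of }\PP .
\]

Call the action \emph{nondegenerate} if $0$ lies in the convex hull of the nonzero weights; then $0<\al\le\frac12$. A point $p\in\PP$ is a vertex if and only if the $\omega_i$ with $p_i>0$ are affinely independent. So, repeating a weight does not change $\al$. In particular, the diagonal action of $G$ on the direct sum $\HH^r$ of $r$ copies of $\HH$ has the same $\al$.

\begin{theorem}\label{th:2}
Suppose that the action is nondegenerate. Then for all $v\in\HH$
\begin{equation}\label{eq:3}
V_v\le\dist(v,\pi(v))^2\le D_v\le V_v/\al .
\end{equation}
For the action on $\HH^r$ with $r>\dim\fa$, the factor $1/\al$ is the best possible.
\end{theorem}

The same number governs the sensitivity of the capacity and of the canonical form to perturbations.

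\begin{theorem}\label{th:3}
Suppose that the action is nondegenerate. Take any $u,v\in\HH$, and put $R:=\|u\|\vee\|v\|$. Then
\begin{align}
\big|(\cp u)^2-(\cp v)^2\big|&\le4\,\|u-v\|^{2\al}R^{2-2\al},\label{eq:4}\\
\dist\big(\pi(u),\pi(v)\big)&\le7\,\|u-v\|^{\al}R^{1-\al}.\label{eq:5}
\end{align}
For the action on $\HH^r$ with $r>\dim\fa$, neither inequality holds with a number larger than $\al$ in place of $\al$, whatever the constant factor.
\end{theorem}

\begin{remark}\label{rem}
The proofs show that \eqref{eq:3}--\eqref{eq:5} remain true if $\al$ is replaced by any smaller positive number. At a minimal vector $u$, the H\"older bound \eqref{eq:5} improves to a Lipschitz one, since \eqref{eq:3} and the triangle inequality give
\begin{equation}\label{eq:6}
\dist(u,\pi(v))\le(1+\al^{-1/2})\,\|u-v\| .
\end{equation}
\end{remark}

Let us now specialize these results. Below, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms, and a tuple of matrices $(A_i)$ has the norm $(\sum\|A_i\|_F^2)^{1/2}$ unless stated otherwise. The first corollary is a matrix form of the inequality between the means, with constants independent of the size of the matrices.

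\begin{corollary}\label{cor:prod}
Let $W_1,\dots,W_k$ be complex $n\times n$ matrices, $k\ge2$. Let $V$ be the squared distance from $(W_i)$ to the set of tuples $(U_i)$ with $U_{i+1}^*U_{i+1}=U_iU_i^*$ for all $i<k$. Then
\[
\frac Vk\le\frac1k\sum_{i=1}^k\|W_i\|_F^2-\tr|W_k\cdots W_1|^{2/k}\le V .
\]
\end{corollary}

\begin{corollary}\label{cor:conj}
For simultaneous conjugation of any number of complex $n\times n$ matrices, $n\ge2$, inequalities \eqref{eq:3}--\eqref{eq:6} hold with $\al=1/n$.

Further, let $A=Z\operatorname{diag}(\la_1,\dots,\la_n)Z^{-1}$ with $\|Z\|\,\|Z^{-1}\|\le\kappa$, and let $\nu$ be the Frobenius distance from $A$ to the normal matrices. Then
\begin{equation}\label{eq:hen}
\varphi(\kappa)\,\nu^2\le\|A\|_F^2-\sum_i|\la_i|^2\le\varphi(1/\kappa)\,\nu^2 .
\end{equation}
For each $\kappa>1$, the factor $\varphi(1/\kappa)$ is the best one valid for all $n$.
\end{corollary}

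The middle term in \eqref{eq:hen} is the square of Henrici's departure from normality \cite{H}. For a single matrix, the last inequality in \eqref{eq:3} is due to L\'aszl\'o \cite{La}, and \eqref{eq:6}, with the better factor $\sqrt n$, is due to Sun \cite{S}. In that case \eqref{eq:5} is a version of the Ostrowski--Elsner bound on the variation of eigenvalues \cite{El}. Theorems~\ref{th:2} and~\ref{th:3} carry this perturbation theory over to actions for which there are no eigenvalues to work with.

Next, let $T(Y)=\sum_iA_iYA_i^*$ be a completely positive map on the complex $n\times n$ matrices. Gurvits \cite{G} defined its capacity by
\[
\Cp T:=\inf\{\det T(Y)\colon Y>0,\ \det Y=1\}.
\]
Let $C_T:=\sum_i\operatorname{vec}(A_i)\operatorname{vec}(A_i)^*$ be the Choi matrix of $T$.

\begin{corollary}\label{cor:op}
Let $n\ge2$, and let $S$ and $T$ be completely positive maps with $\tr S(I)\le n$ and $\tr T(I)\le n$. Then
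\[
\big|(\Cp S)^{1/n}-(\Cp T)^{1/n}\big|\le4\big(\|C_S-C_T\|_1/n\big)^{1/n}.
\]
There is a map of positive capacity at which $\Cp$ is not H\"older with any exponent larger than $1/n$.
\end{corollary}

Finally, fix integers $n\ge2$ and $n_1,\dots,n_m\ge1$, and positive reals $\theta_1,\dots,\theta_m$ with $\sum\theta_jn_j=n$. For a tuple $B$ of linear maps $B_j\colon\R^n\to\R^{n_j}$, let $\BL(B)\le\infty$ be the best constant in the Brascamp--Lieb inequality
\[
\int_{\R^n}\prod_jf_j(B_jx)^{\theta_j}\,dx\le\BL(B)\prod_j\Big(\int_{\R^{n_j}} f_j\Big)^{\theta_j}\qquad(f_j\ge0).
\]
Here we use the norm $\|B\|:=(\sum\theta_j\|B_j\|_F^2)^{1/2}$. The tuple $B$ is called \emph{geometric} if $B_jB_j^*=I$ for all $j$ and $\sum\theta_jB_j^*B_j=I$. Let $\sigma$ be the least positive number of the form $\sum k_j\theta_j-k$, with integers $0\le k_j\le n_j$ and $0\le k\le n$. For instance, $\sigma\ge1/d$ if all the $\theta_j$ are multiples of $1/d$ for an integer $d$.

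\begin{corollary}\label{cor:BL}
Let $V_B$ be the squared distance from $B$ to the scalar multiples of geometric tuples (zero included). Then
\[
V_B\le\|B\|^2-n\BL(B)^{-2/n}\le\frac n\sigma\,V_B .
\]
If $\|B\|^2\le n$ and $\|B'\|^2\le n$, then
\[
\big|\BL(B)^{-2/n}-\BL(B')^{-2/n}\big|\le4\big(\|B-B'\|^2/n\big)^{\sigma/n}.
\]
\end{corollary}

The first of these statements quantifies Valdimarsson's theorem \cite{V} that geometric data minimize the constant among suitably normalized data. Optimality of $\sigma/n$ is not claimed, because this corollary concerns a single copy of the action.

Let us compare these results with what was known. B\"urgisser et al.\ \cite{BFG} bound $D_v/\|v\|^2$ in terms of the norm of the moment map. Their lower bound is quadratic in that norm and their upper bound is linear. By contrast, the two sides of \eqref{eq:3} are of the same order. In the scalar example, the inequality $D_v\le V_v/\al$ can be found in Aldaz \cite{A}.

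The continuity of $\pi$ belongs to the Kempf--Ness theory \cite{RS}. A quantitative continuity theorem for the operator capacity was proved by Garg, Gurvits, Oliveira and Wigderson \cite{GGOW}. Local H\"older continuity was established for the Brascamp--Lieb constant by Bennett et al.\ \cite{BBB}, and for the operator capacity by Bez, Gauvan and Tsuji \cite{BGT}. The best exponent does not seem to have been determined before.

The proof of Theorem~\ref{th:1} uses a Tchebycheff system \cite{KS}, as does Pinelis's proof of \eqref{eq:P}. The additional step is a weighted Cauchy--Schwarz inequality, which handles all minimal vectors at once. The proofs of Theorems~\ref{th:2} and~\ref{th:3} draw on three known devices:
\begin{itemize}
\item the reduction to diagonal matrices by minimizing over a compact group, as in \cite{BBB,BGT};
\item the splitting of a sum of monomials into instances of the inequality between the means, as in \cite{R};
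\item for the examples, placing different weight vectors in different copies of the space, as in \cite{DM,FR}.
\end{itemize}

\section{Proofs}

We begin with the interpolation fact needed for Theorem~\ref{th:1}.

\begin{lemma}\label{lem:1}
Let $s<0\le t$. Let $\ell$ be the affine function with $\ell(s)=e^s$ and $\ell(t)=e^t$, and put $f(h):=e^{2h}/\ell(h)$ for $h\ge s$. Then there is a function $q(h)=c_2e^{2h}+c_1h+c_0$ such that
\[
q(s)=f(s),\quad q(t)=f(t),\quad q'(t)=f'(t),\quad\text{and}\quad q\ge f\text{ on }[s,\infty).
\]
\end{lemma}

\begin{proof}
A nonzero linear combination of $e^{2h}$, $h$, $1$ has at most two zeros, counted with multiplicity. So, the three interpolation conditions determine a unique $q$.

The slope $\beta$ of $\ell$ is positive, and hence $\ell>0$ on $[s,\infty)$. One has
\[
e^{-2h}f''=\frac4\ell-\frac{4\beta}{\ell^2}+\frac{2\beta^2}{\ell^3},
\qquad
\big(e^{-2h}f''\big)'=-\frac{2\beta}{\ell^4}\big(2(\ell-\beta)^2+\beta^2\big)<0 .
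\]
Put $\psi:=q-f$. Then $e^{-2h}\psi''=4c_2-e^{-2h}f''$ is increasing. By Rolle's theorem, $\psi''(h_0)=0$ for some $h_0\in(s,t)$.

Thus, $\psi$ is convex on $[h_0,\infty)$. Since $\psi(t)=\psi'(t)=0$, it is nonnegative there. On $[s,h_0]$ it is concave and nonnegative at both endpoints. Hence $\psi\ge0$ on $[s,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Write $g=e^Hk$ with $H\in\fp$ and $k\in K$. Replacing $w$ by $kw$ and rescaling, we may assume that $v=e^Hw$ and $\|w\|=1$. Then $\cp v=1$, and the spectrum of $H$ lies in $[s,\ln b]$, where $s:=\ln a$.

Let $\xi$ be a r.v.\ such that $\E\chi(\xi)=\langle\chi(H)w,w\rangle$ for all functions $\chi$. In view of \eqref{eq:M},
\[
s\le\xi\le\ln b,\qquad\E\xi=0,\qquad\E e^{2\xi}=\|v\|^2,\qquad\E e^\xi=\langle v,w\rangle .
\]
If $\xi=0$ almost surely, then $v=w$, and both parts hold with $X=1$. So, assume otherwise. Then $s<0<\ln b$.

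Since $\M$ is closed and invariant under multiplication by real scalars,
\begin{equation}\label{eq:mu}
\mu=\max\{\langle v,u\rangle\colon u\in\M,\ \|u\|=1\}\ge\E e^\xi .
\end{equation}

To bound $\mu$ from above, take any $t\ge0$, and let $\ell,f,q$ be as in Lemma~\ref{lem:1}. The operator $\ell(H)$ is positive definite. By \eqref{eq:M}, $\langle\ell(H)u,u\rangle=\ell(0)$ for every unit vector $u\in\M$. So, by the Cauchy--Schwarz inequality,
\[
\langle v,u\rangle^2\le\langle\ell(H)u,u\rangle\,\langle\ell(H)^{-1}v,v\rangle=\ell(0)\E f(\xi).
\]
Since $f\le q$, it follows that
\begin{equation}\label{eq:key}
\mu^2\le\ell(0)\E q(\xi)=\ell(0)\,\big(c_2\|v\|^2+c_0\big).
\end{equation}

(I) Let $\xi_t$ be a zero-mean r.v.\ with values in $\{s,t\}$. The moment $\E e^{2\xi_t}$ is continuous in $t$. It equals $1\le\|v\|^2$ at $t=0$, and by convexity it is at least $\E e^{2\xi}$ at $t=\ln b$. Choose $t\in[0,\ln b]$ so that $\E e^{2\xi_t}=\|v\|^2$.

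The functions $q$, $f$, $\ell$ and $\exp$ agree at $s$ and at $t$. Therefore,
\[
c_2\|v\|^2+c_0=\E q(\xi_t)=\E e^{\xi_t}=\E\ell(\xi_t)=\ell(0).
\]
Now \eqref{eq:mu} and \eqref{eq:key} give $\E e^\xi\le\mu\le\E e^{\xi_t}$. Hence there is a r.v.\ $\zeta$, whose law is a mixture of those of $\xi$ and $\xi_t$, with $\E e^\zeta=\mu$. It also satisfies $s\le\zeta\le\ln b$, $\E\zeta=0$, and $\E e^{2\zeta}=\|v\|^2$. Thus, $X:=e^{2\zeta}$ satisfies \eqref{eq:dict}, and \eqref{eq:1} is \eqref{eq:P} for this $X$.

(II) Apply \eqref{eq:key} with $t=0$. Then $\ell(0)=1$ and $c_2+c_0=1$, so that
\[
V_v=\|v\|^2-\mu^2\ge(1-c_2)(\|v\|^2-1)=(1-c_2)D_v .
\]
The other two interpolation conditions read
\[
2c_2+c_1=2-\frac{a-1}s,\qquad c_2(a^2-1)+c_1s+1=a .
\]
Eliminating $c_1$, one finds $c_2(a^2-1-2s)=2(a-1-s)$. That is, $1-c_2=1/\varphi(a)$, which yields the upper bound in \eqref{eq:2}. For the lower bound, write
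\[
D_v=\E(e^{2\xi}-1-2\xi)=\E\varphi(e^\xi)(e^\xi-1)^2\ge\varphi(b)\,\|v-w\|^2\ge\varphi(b)\,V_v .
\]

It remains to discuss exactness. Every positive two-valued r.v.\ $X$ arises from the scalar example, with $a^2$ and $b^2$ equal to its two values. Zero values can be approximated by shifting $\sqrt X$, which preserves $V$, $E$ and $F$. So, the exactness of \eqref{eq:1} follows from that of \eqref{eq:P}.

For \eqref{eq:2}, fix a positive $y\ne1$. Let $\sqrt X$ equal $y$ with probability $p$, and $y^{-p/(1-p)}$ otherwise. Then $\exp\E\ln X=1$, and $y$ equals $\|g\|$ or $1/\|g^{-1}\|$ according as $y>1$ or $y<1$. As $p\downarrow0$, one has $D_v\sim p(y^2-1-2\ln y)$ and $V_v\sim p(y-1)^2$, so that $D_v/V_v\to\varphi(y)$.
\end{proof}

Theorems~\ref{th:2} and~\ref{th:3} require some notation and another lemma. Let $v_i$ denote the coordinates of $v$ in the basis $(e_i)$. For $p\in\PP$, let $\E_p$ denote the expectation when the index $i$ has distribution $p$, and put
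\[
\Pi_p(v):=\prod_{i\colon p_i>0}|v_i|^{p_i}.
\]
The function $\Pi_p$ is continuous and invariant under $\exp\fa$.

Call a vector $w$ \emph{balanced} if $\sum w_i^2\omega_i=0$. By \eqref{eq:M}, minimal vectors are balanced. For a balanced $w$ one can write
\begin{equation}\label{eq:dec}
w_i^2=\sum_p\la_pp_i\quad\text{for all }i,
\end{equation}
where $p$ runs over some vertices of $\PP$, $\la_p>0$, and $\sum\la_p=\|w\|^2$. For these $p$, the condition $p_i>0$ implies $w_i\ne0$. For any vector $z$ and any $\gamma>0$, the inequality between the means gives
\begin{equation}\label{eq:basic}
\sum_{i\colon w_i\ne0}w_i^2\,\Big|\frac{z_i}{w_i}\Big|^\gamma
=\sum_p\la_p\E_p\Big|\frac zw\Big|^\gamma
\ge\sum_p\la_p\Big(\frac{\Pi_p(z)}{\Pi_p(w)}\Big)^\gamma .
\end{equation}

For any $u\in\HH$, let $u^\circ$ be a vector of least norm in the closure of $(\exp\fa)u$. It is balanced, because $H=0$ minimizes $\|e^Hu^\circ\|$ over $\fa$. Also, each $u_i^\circ$ is a nonnegative multiple of $u_i$, and $\Pi_p(u^\circ)=\Pi_p(u)$ for all $p\in\PP$.

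\begin{lemma}\label{lem:2}
Suppose that the action is nondegenerate. Take any $u,v\in\HH$, and put $\eta:=\|u-v\|^{2\al}(\|u\|\vee\|v\|)^{2-2\al}$. Then
\begin{align}
\|u-u^\circ\|^2&\le\|u\|^2-\|u^\circ\|^2,\label{eq:l1}\\
\big|\,\|u^\circ\|^2-\|v^\circ\|^2\big|&\le4\eta,\label{eq:l2}\\
\|u^\circ-v^\circ\|^2&\le12\eta .\label{eq:l3}
\end{align}
\end{lemma}

\begin{proof}
Decompose $w:=u^\circ$ as in \eqref{eq:dec}. By \eqref{eq:basic} with $z=u$ and $\gamma=1$, one has $\langle u,w\rangle\ge\sum\la_p=\|w\|^2$. This is equivalent to \eqref{eq:l1}.

For $i$ with $w_i\ne0$, and for $p$ occurring in \eqref{eq:dec}, put
\[
Y_i:=\frac{u_i}{w_i},\qquad Z_i:=\frac{u_i-v_i}{w_i},\qquad
\delta_i:=1\wedge\frac{|Z_i|}{Y_i},\qquad\Delta_p:=\max_{i\colon p_i>0}\delta_i .
\]
Here $Y_i>0$ and $\prod Y_i^{p_i}=1$. We first show that
\begin{equation}\label{eq:S}
\sum_p\la_p\Delta_p\le2\eta .
\end{equation}

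Fix $p$, and let $j$ be an index at which the maximum $\Delta_p$ is attained. Let $p'$ be obtained from $p$ by subtracting $\al$ from the $j$th coordinate. The coordinates of $p'$ are nonnegative, with sum $1-\al$. Using $2\al\le1$, then $p_j\ge\al$ and the inequality between the means, one gets
\[
\Delta_p\le\Delta_p^{2\al}=(\delta_jY_j)^{2\al}\prod_iY_i^{2p_i'}
\le\Big(\frac{\E_pZ^2}{\al}\Big)^{\al}\Big(\frac{\E_pY^2}{1-\al}\Big)^{1-\al}.
\]
Note that $\al^{-\al}(1-\al)^{\al-1}\le2$. By \eqref{eq:dec},
\[
\sum_p\la_p\E_pZ^2\le\|u-v\|^2,\qquad\sum_p\la_p\E_pY^2\le\|u\|^2 .
\]
So, \eqref{eq:S} follows by H\"older's inequality.

Next, $|v_i|\ge(1-\delta_i)|u_i|$ whenever $w_i\ne0$. Hence
\[
\Pi_p(v^\circ)=\Pi_p(v)\ge(1-\Delta_p)\,\Pi_p(w).
\]
Put $Q:=\sum_i|u_i^\circ v_i^\circ|$. Then \eqref{eq:basic} with $z=v^\circ$ and $\gamma=1$, together with \eqref{eq:S}, gives $Q\ge\|u^\circ\|^2-2\eta$. Interchanging $u$ and $v$, one also has $Q\ge\|v^\circ\|^2-2\eta$. Since $2Q\le\|u^\circ\|^2+\|v^\circ\|^2$, these two bounds imply \eqref{eq:l2}. Their sum shows that
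\[
\sum_i\big(|u_i^\circ|-|v_i^\circ|\big)^2\le4\eta .
\]

To account for the signs, let $J:=\{i\colon u_i^\circ v_i^\circ<0\}$. For $i\in J$ one has $u_iv_i<0$, and so $\delta_i=1$. Therefore,
\[
\sum_{i\in J}(u_i^\circ)^2=\sum_p\la_p\sum_{i\in J}p_i\le\sum_p\la_p\Delta_p\le2\eta .
\]
The same bound holds for $v^\circ$. Thus,
\[
\|u^\circ-v^\circ\|^2=\sum_i\big(|u_i^\circ|-|v_i^\circ|\big)^2+4\sum_{i\in J}|u_i^\circ v_i^\circ|\le4\eta+8\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Since $G=K(\exp\fa)K$,
\begin{equation}\label{eq:K}
\cp v=\min_{k\in K}\|(kv)^\circ\| .
\end{equation}
The minimum is attained because $K$ is compact and, by \eqref{eq:l2}, $\|(kv)^\circ\|$ is continuous in $k$.

All terms in \eqref{eq:3} are $K$-invariant. So, we may assume that $\cp v=\|v^\circ\|$. Then $v^\circ\in\pi(v)\subseteq\M$, and the first two inequalities in \eqref{eq:3} follow from \eqref{eq:l1}.

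For the third one, take any $w\in\M$ and decompose it as in \eqref{eq:dec}. Put $Y_i:=|v_i/w_i|$ when $w_i\ne0$, and $\rho:=\sum_{i\colon w_i=0}v_i^2$. Then
\[
\|v\|^2=\rho+\sum_p\la_p\E_pY^2,\qquad
\|v-w\|^2\ge\rho+\sum_p\la_p\E_p(Y-1)^2 .
\]
By \eqref{eq:basic} with $z=v^\circ$ and $\gamma=2$, it follows that
\begin{equation}\label{eq:sum}
D_v\le\rho+\sum_p\la_p\big(\E_pY^2-\exp\E_p\ln Y^2\big).
\end{equation}

Fix $p$, and apply \eqref{eq:P} to $X=Y^2$ under $p$, with $a$ the least value of $Y$. This value has probability at least $\al$. So, by the Cauchy--Schwarz inequality,
\[
E-V=\big(\E_p(Y-a)\big)^2\le(1-\al)E,
\]
that is, $E\le V/\al$. Since also $2\le1/\al$,
\[
\E_pY^2-\exp\E_p\ln Y^2\le V/\al\le\E_p(Y-1)^2/\al .
\]
Now \eqref{eq:sum} gives $D_v\le\|v-w\|^2/\al$. Minimizing over $w$ completes the proof of \eqref{eq:3}.

We turn to exactness. Let $\fk$ be the Lie algebra of $K$. An element of $\fp$ orthogonal to $[\fa,\fk]$ with respect to the trace form commutes with $\fa$, and hence lies in $\fa$. So, $\fp$ is spanned by $\fa$ and $[\fa,\fk]$. Also, $\langle He_i,e_i\rangle=0$ for $H\in[\fa,\fk]$, because $e_i$ is a common eigenvector of $\fa$.

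Take a vertex $p$ of $\PP$ and an index $j$ with $p_j=\al$. The support $S$ of $p$ has at most $1+\dim\fa\le r$ elements. Let $w\in\HH^r$ be the sum of the vectors $\sqrt{p_i}\,e_i$ over $i\in S$, each placed in its own copy of $\HH$. Then $\|w\|=1$, and
\[
\langle Hw,w\rangle=\sum_{i\in S}p_i\langle He_i,e_i\rangle=0
\]
both for $H\in\fa$ and for $H\in[\fa,\fk]$. Hence $w$ is minimal.

For $\vp\in[0,1]$, let $v_\vp$ be obtained from $w$ by multiplying its $j$th term by $\vp$. The weights $(\omega_i)_{i\in S}$ are affinely independent and have $p$-mean zero. Therefore, every function on $S$ with $p$-mean zero is of the form $i\mapsto\omega_i(H)$ for some $H\in\fa$. It follows that, for $\vp>0$, one has $v_\vp=e^H(\vp^\al w)$ with some $H\in\fa$. Since $\cp$ is continuous by \eqref{eq:K} and \eqref{eq:l2},
\begin{equation}\label{eq:ex}
\cp v_\vp=\vp^\al\quad\text{for all }\vp\in[0,1].
\end{equation}
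In particular, $D_{v_0}=1-\al$, whereas $V_{v_0}\le\|v_0-(1-\al)w\|^2=\al(1-\al)$. So, the last inequality in \eqref{eq:3} is an equality at $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Let $\eta$ be as in Lemma~\ref{lem:2}. It is unchanged if $(u,v)$ is replaced by $(ku,kv)$ with $k\in K$. So, \eqref{eq:4} follows from \eqref{eq:K} and \eqref{eq:l2}.

To prove \eqref{eq:5}, we may assume that $\cp u=\|u^\circ\|$, so that $u^\circ\in\pi(u)$. The vector $z:=v^\circ$ lies in the closure of $Gv$. Since $\cp$ is continuous and $G$-invariant, $\cp z=\cp v$, and hence $\pi(z)\subseteq\pi(v)$. By \eqref{eq:l2} and \eqref{eq:4},
\[
D_z=\|v^\circ\|^2-(\cp v)^2\le(\cp u)^2+4\eta-(\cp v)^2\le8\eta .
\]
Therefore, by \eqref{eq:l3} and \eqref{eq:3},
\[
\dist\big(\pi(u),\pi(v)\big)\le\|u^\circ-z\|+\dist(z,\pi(z))\le\big(\sqrt{12}+\sqrt8\,\big)\sqrt\eta\le7\sqrt\eta .
\]

For exactness, use the vectors $v_\vp$ from the preceding proof. They lie in the unit ball, and $\|v_\vp-v_0\|\le\vp$. By \eqref{eq:ex}, the left-hand sides of \eqref{eq:4} and \eqref{eq:5} for the pair $(v_\vp,v_0)$ equal $\vp^{2\al}$ and $\vp^\al$. It remains to let $\vp\downarrow0$.
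\end{proof}

In each of the remaining proofs, $G$ is the image in $GL(\HH)$ of the indicated group, and $\fa$ comes from the real diagonal matrices. The matrix units are then weight vectors.

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
Let $g_1,\dots,g_{k-1}\in GL_n(\C)$ act by $W_i\mapsto g_iW_ig_{i-1}^{-1}$, where $g_0=g_k=I$. The product $W_k\cdots W_1$ is constant on orbit closures.

By \eqref{eq:M}, the minimal vectors are the tuples $(U_i)$ described in the corollary. For such a tuple, all the norms $\|U_i\|_F$ are equal, and $|U_k\cdots U_1|^2=(U_1^*U_1)^k$. Hence the squared capacity of $(W_i)$ is $k\tr|W_k\cdots W_1|^{2/k}$.

The points of $\PP$ are the flows of total mass $1$ through a network with $k$ layers of edges. Its vertices are the uniform distributions on paths of $k$ edges. So, $\al=1/k$, and the corollary follows from \eqref{eq:3}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
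The weights are $h_i-h_j$. So, $\PP$ consists of the circulations of total mass $1$ on the complete directed graph with loops on $n$ nodes. Its vertices are the uniform distributions on simple cycles, whence $\al=1/n$.

For a single matrix, \eqref{eq:M} shows that $\M$ is the set of normal matrices. If $g$ is conjugation by $Z$, then $\|g\|\vee\|g^{-1}\|\le\kappa$. So, \eqref{eq:hen} follows from \eqref{eq:2}, the case $A=0$ being trivial.

For exactness, let $U$ be the cyclic shift, and let $A$ be obtained from $U$ by replacing its corner entry by $1/\kappa$. Then $A$ is conjugate to $\kappa^{-1/n}U$ by a diagonal matrix with condition number $\kappa^{1-1/n}<\kappa$. Also, $\nu\le1-1/\kappa$. The middle term in \eqref{eq:hen} equals $n-1+\kappa^{-2}-n\kappa^{-2/n}$. As $n\to\infty$, this tends to
\[
\kappa^{-2}-1+2\ln\kappa=\varphi(1/\kappa)\,(1-1/\kappa)^2 .\qedhere
\]
\end{proof}

In the last two proofs we use the identity
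\begin{equation}\label{eq:det}
\inf\{\tr(MY)\colon Y>0,\ \det Y=1\}=n(\det M)^{1/n}
\end{equation}
for positive semidefinite $n\times n$ matrices $M$.

\begin{proof}[Proof of Corollary~\ref{cor:op}]
Let $SL_n(\C)\times SL_n(\C)$ act on tuples $A=(A_i)$ by left and right multiplication. By \eqref{eq:det}, $(\cp A)^2=n(\Cp T)^{1/n}$. Here $n\PP$ is the polytope of doubly stochastic matrices. So, $\al=1/n$ by Birkhoff's theorem.

Represent $T$ by the tuple $A$ whose vectorizations are the columns of $C_T^{1/2}$, and represent $S$ likewise by a tuple $A'$. Then $\|A\|^2=\tr T(I)\le n$, and similarly $\|A'\|^2\le n$. By the Powers--St{\o}rmer inequality \cite{PS},
\[
\|A-A'\|^2=\|C_T^{1/2}-C_S^{1/2}\|_F^2\le\|C_T-C_S\|_1 .
\]
The stated bound now follows from \eqref{eq:4}.

For the last claim, let $E_{ij}$ denote the matrix units. Let $T_\vp$ be given by the tuple consisting of $E_{ii}$ for $i\le n$, $E_{i,i+1}$ for $i<n$, and $\sqrt\vp\,E_{n1}$. For $\vp>0$, a diagonal conjugation turns the coefficients of all $n$ off-diagonal units into $\vp^{1/(2n)}$. The resulting tuple satisfies
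\[
\sum A_iA_i^*=\sum A_i^*A_i=(1+\vp^{1/n})I,
\]
and so it is minimal. Thus, $\Cp T_\vp=(1+\vp^{1/n})^n$. By continuity, this holds for $\vp=0$ as well. On the other hand, $\|C_{T_\vp}-C_{T_0}\|_1=\vp$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BL}]
Lieb's theorem \cite{Li} states that
\[
\BL(B)^{-2}=\inf\frac{\det\big(\sum_j\theta_jB_j^*Y_jB_j\big)}{\prod_j(\det Y_j)^{\theta_j}},
\]
where the infimum is over positive definite $n_j\times n_j$ matrices $Y_j$. Both sides vanish if some $B_j$ is not onto.

Consider the tuples $(g_0,g_1,\dots,g_m)$ of invertible real matrices such that $|\det g_0|=\prod_{j\ge1}|\det g_j|^{\theta_j}$. Let them act by $B_j\mapsto g_jB_jg_0^{-1}$. Minimizing first over $g_0$ with the help of \eqref{eq:det}, one gets
\[
(\cp B)^2=n\BL(B)^{-2/n}.
\]
By \eqref{eq:M}, $B$ is minimal if and only if, for some $c\ge0$, one has $B_jB_j^*=cI$ for all $j$ and $\sum\theta_jB_j^*B_j=cI$. So, $\M$ consists of the scalar multiples of geometric tuples.

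The polytope $n\PP$ consists of the nonnegative matrices that have $n$ columns with sum $1$ and, for each $j$, $n_j$ rows with sum $\theta_j$. The support of a vertex is a forest in the bipartite graph of rows and columns.

Delete an edge of this forest, and consider the component containing its row endpoint. Suppose that this component has $k$ columns and, for each $j$, $k_j$ rows of the $j$th kind. Then the entry at the deleted edge equals $\sum k_j\theta_j-k$. Hence $\al\ge\sigma/n$. Both statements now follow from \eqref{eq:3}, \eqref{eq:4} and Remark~\ref{rem}.
\end{proof}

\end{document}
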